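# Equivalent Small Networks in Epidemics: Size Bounds under All Herd Behaviors on a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models that couple an epidemic with human behavior replace the contact network by a small one, which must stay accurate however people behave. We determine how many nodes this takes in the worst case. Consider the mean-field SIS epidemic with bounded contact rates, a uniform initial infection, a fixed horizon, and $D\ge6$ populations whose activity levels vary arbitrarily in time. Let $\varepsilon$ be the error allowed in the prevalence, and let $\kappa=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. As $\varepsilon\to0$, the necessary and sufficient number of nodes is $\Theta(D\kappa)$ for uncorrelated networks. It is $D^{\Theta(\kappa^2)}$ for arbitrary networks if the small network may be directed, and $\exp(D^{\Theta(\kappa)})$ if both networks are undirected. The last two upper bounds extend to bounded polynomial dynamics, including epidemics coupled with Lipschitz evolutionary dynamics. For the exact stochastic epidemic on graphs of degree at most four with eleven populations, equivalent graphs of bounded size exist, but no computable function bounds their size.

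## 1 Introduction

People adjust their social activity to the course of an epidemic, and the epidemic responds to these adjustments. To study this feedback, one describes a large contact network by a few interacting groups. Fitting one outbreak is not enough for this purpose. Behavior is itself an unknown of the model, so the description must be accurate for every behavior that may arise.

Liu, Zhao and Zhu [1] couple an evolutionary game with a degree-based epidemic model. They observe that their system is an epidemic on a small directed *equivalent network*. This observation rests on the assumption that individuals with the same degree and strategy are statistically equivalent, which makes the contact matrix rank one. Households, communities and geography all violate it.

In this paper we ask whether every contact network has an equivalent small network, and how small it can be. We fix a horizon, bound the total contact rate of each node, and require the prevalence to be reproduced within $\varepsilon$ under all time-dependent behaviors of $D$ populations. For the mean-field susceptible-infected-susceptible (SIS) model with a uniform seed and $D\ge6$, the worst-case sizes as $\varepsilon\to0$ are as follows.

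| Given network | Small network | Number of nodes |
|---|---|---|
| uncorrelated | uncorrelated or arbitrary | $\Theta(D\kappa)$ |
| arbitrary or undirected | arbitrary | $D^{\Theta(\kappa^2)}$ |
| undirected | undirected | $\exp(D^{\Theta(\kappa)})$ |

None of these depends on the size of the given network. The lower bounds apply to every small SIS network with bounded rates, however it is designed or fitted. Thus no size polynomial in $1/\varepsilon$ suffices in general. Moreover, any grouping of the nodes of an undirected network is again undirected. In the worst case, grouping is therefore far less efficient than a model that gives up the reciprocity of contacts.

Section 2 reviews earlier work. Section 3 defines the framework and states the main theorem. Section 4 constructs the small networks and applies them to the coupled game. Section 5 proves the lower bounds. Section 6 treats the exact stochastic epidemic, and Section 7 concludes.

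## 2 Related Work

The network SIS equations go back to Lajmanovich and Yorke [2], and the degree-based model used in [1] to Pastor-Satorras and Vespignani [3]. Exact reductions rely on special structure, such as automorphisms [4] or equitable partitions [5]. Prasse, Devriendt and Van Mieghem [5] also bound the epidemic in terms of an arbitrary partition. Spectral reductions are studied in [6,7]. The error bounds of [6] involve the singular values of the contact matrix, which need not decay.

The closest work is by Devriendt and Van Mieghem [8], who relate low-dimensional SIS models to Szemerédi's regularity lemma. That lemma concerns dense graphs, and even its weak form needs $2^{\Theta(\varepsilon^{-2})}$ parts [9,10]. Our partitions have $\exp(\varepsilon^{-o(1)})$ parts and need no density assumption. We know of no earlier lower bounds of the orders above that hold against all small epidemic networks.

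Several of our tools are established. We use the Chen–Fliess expansion and the recovery of its coefficients from switched inputs [11]. We use Carathéodory's theorem as in cubature by recombination [12]. Observables indexed by trees are central to the mean-field theory of Jabin, Poyato and Soler [13]. Forcing structure through a vanishing sum of squares is an idea from finitely forcible graphons [14]. Section 6 relies on a theorem of Lyons, Terlov and Vidnyánszky [15], which follows from the refutation of the Aldous–Lyons conjecture [16,17].

## 3 Problem setting

### 3.1 The general framework

Let $\mathcal D=\{1,\dots,D\}$ be the set of populations. A *network* $G=(V,d,\pi,W)$ consists of a finite set $V$, a population map $d:V\to\mathcal D$, a probability vector $\pi$ of node masses, and a nonnegative matrix $W$ with row sums at most $1$. The entry $W_{vu}$ is the exposure of $v$ to $u$. Write $V_c=d^{-1}(c)$.

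The network is *undirected* if $\pi>0$ and $\pi_vW_{vu}=\pi_uW_{uv}$. A graph with uniform masses, whose adjacency matrix is divided by its maximum degree, is an example. The network is *uncorrelated* if $\pi>0$ and
$$W_{vu}=\theta_v\theta_u\pi_u/\bar\theta,\qquad \bar\theta=\sum_u\pi_u\theta_u,$$
for normalized degrees $\theta_v\in(0,1]$.

Fix a horizon $T$. A *behavior* is a measurable map $a:[0,T]\to[0,1]^q$. The node states obey
$$\dot z_v=\sum_{i=1}^q a_i(t)\,F_{i,d(v)}(z_v,\Theta_v),\qquad \Theta_v=\Big(\sum_{u\in V_c}W_{vu}z_u\Big)_{c\in\mathcal D},\qquad z_v(0)=z^0_{d(v)}.\tag{1}$$
Here the $F_{i,c}$ are polynomial maps, and the $z^0_c$ lie in a compact convex set $\mathcal Z\subset\mathbb R^{n_0}$. We assume that $\mathcal Z^V$ is forward invariant for every network and behavior. The outputs are
$$Y_c(t;a)=\sum_{v\in V_c}\pi_vz_v(t).$$
We write $|\cdot|$ for the maximum norm.

**Definition 1.** Networks $G$ and $H$ are *$\varepsilon$-equivalent* if $\sum_c|Y^G_c(t;a)-Y^H_c(t;a)|\le\varepsilon$ for all $t\le T$ and all behaviors $a$.

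Throughout, $K=\log(1/\varepsilon)$ and $\kappa=K/\log K$. Thus $K^\kappa=1/\varepsilon$, while $C^\kappa=\varepsilon^{-o(1)}$ for each constant $C$. Constants $C$ may depend on the fixed parameters, but never on the network or on $\varepsilon$. We always take $\varepsilon$ sufficiently small in terms of the fixed parameters.

### 3.2 The framework under epidemics

Let $a_c(t)\in[0,1]$ be the social activity intensity of population $c$. The SIS epidemic is
$$\dot I_v=-\gamma I_v+\lambda a_{d(v)}(t)(1-I_v)(WI)_v,\qquad I_v(0)=\iota.\tag{2}$$
This is an instance of (1) with $q=D+1$. The last coordinate of the behavior multiplies the recovery term, and for (2) it is always held at $1$.

The game of [1] also fits (1). Let $x^c_j(t)$ be the share of population $c$ that uses the inactivity level $s^c_j$. Its epidemic equations on a general network are
$$\dot I_{v,i}=-\gamma I_{v,i}+\lambda(1-s_i^{d(v)})(1-I_{v,i})\sum_uW_{vu}\sum_jx_j^{d(u)}(t)I_{u,j}.\tag{3}$$
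The model of [1] is the uncorrelated case with one node per degree.

For (2), let $n_{\rm dir}(\varepsilon)$ be the least $n$ such that every network is $\varepsilon$-equivalent to a network with at most $n$ nodes. Define $n_{\rm und}$ and $n_{\rm unc}$ in the same way, with both networks undirected or both uncorrelated.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Fix $D\ge6$, $\lambda,\gamma,T>0$ and $\iota\in(0,1]$. For all sufficiently small $\varepsilon$,*
$$c_1D\kappa\le n_{\rm unc}(\varepsilon)\le c_2D\kappa,$$
$$D^{c_1\kappa^2}\le n_{\rm dir}(\varepsilon)\le D^{c_2\kappa^2},$$
$$\exp(D^{c_1\kappa})\le n_{\rm und}(\varepsilon)\le\exp(D^{c_2\kappa}).$$
*The lower bounds persist if only the total prevalence $\sum_cY_c$ must be matched and the small network may have row sums up to any fixed $\Lambda\ge1$. The first lower bound holds even if the small network is not uncorrelated. A single undirected network, depending on $\varepsilon$, yields the other two.*

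The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 4 Construction of equivalent networks

### 4.1 A common linear space of responses

We regard each node state as a function of $(t,a)$, with the supremum norm. Put $\delta=\varepsilon^{1.1}$.

**Lemma 1.** *For each dynamics (1) there is a linear space $\mathcal E$ of bounded functions of $(t,a)$, of dimension at most $(2q)^{10\kappa}$, such that every coordinate of every node state in every network is within $\delta$ of $\mathcal E$.*

*Proof.* Setting $a=0$ after time $t$ freezes (1), so it suffices to treat $t=T$.

*Expansion on short intervals.* Write (1) as $\dot z=\sum_ia_iX_i(z)$. Let $U_\rho$ be the complex $\rho$-neighborhood of $\mathcal Z^V$. The row sums are at most $1$, so the $X_i$ are bounded and Lipschitz on $U_2$, uniformly over networks. For a word $w=i_1\cdots i_l$, let $X_w=X_{i_1}\cdots X_{i_l}\mathrm{id}$, with the fields acting as derivations. Applying Cauchy's estimate $l$ times with radius $1/l$ gives $|X_w|\le C^l\,l!$ on $U_1$.

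Divide $[0,T]$ into $R=\lceil\sqrt K\rceil$ intervals of length $h=T/R$. With the integral taken over the $p$th interval, define
$$y_{p,w}=\frac{l!}{h^l}\int_{t_1<\dots<t_l}a_{i_1}(t_1)\cdots a_{i_l}(t_l)\,dt\in[0,1].$$
Call this variable *short* if $|w|=1$ and *long* otherwise. Put
$$\Phi_p(z)=z+h\sum_iy_{p,i}X_i(z)+\sum_{|w|\ge2}\zeta^{|w|}y_{p,w}\frac{h^{|w|}}{|w|!}X_w(z).$$
For $\zeta=1$ and $z\in\mathcal Z^V$, this is the flow over the $p$th interval. Indeed, iterating the integral equation produces the series, with remainder at most $(Cqh)^l$ after the words of length less than $l$.

*Complex extension.* Now treat the $y_{p,w}$ as independent. Keep the long variables in $[0,1]$. Let the short ones be complex and within $\eta$ of $[0,1]$, and let $|\zeta|\le h^{-1/4}$. The last sum in $\Phi_p$ is then $O(h^{3/2})$ on $U_1$.

Compare the iterates of the $\Phi_p$ with the true trajectory for the piecewise constant behavior obtained by projecting the short variables onto $[0,1]$. While their distance $e_{p-1}$ is less than $1$,
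$$e_p\le(1+Ch)e_{p-1}+Ch(\eta+h^{1/2}).$$
Hence $e_p\le C(\eta+h^{1/2})<1$ for all $p$, provided $\eta$ is a small constant. Each coordinate $\Psi(y,\zeta)$ of $\Phi_R\circ\dots\circ\Phi_1(z(0))$ is therefore bounded by $C$, and it is holomorphic in $\zeta$ and in the short variables.

*Truncation.* Let $n=\lceil9\kappa\rceil$, and let $\Psi_n(y)$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^n$ in $\Psi$. Cauchy's estimate gives
$$|\Psi(y,1)-\Psi_n(y)|\le Ch^{n/4}\le\varepsilon^{9/8-o(1)}.$$
The long variables enter only through $\zeta^{|w|}y_{p,w}$. So $\Psi_n$ is a polynomial in them, and each of its monomials has total word length at most $n$.

Expand the bounded holomorphic function $\Psi_n$ in products of Chebyshev polynomials of the $qR$ short variables. The coefficient with multi-index $\alpha$ is at most $C2^{qR}\varrho^{-\sum\alpha_j}$, where $\varrho>1$ depends only on $\eta$. Discarding the terms with some $\alpha_j>K^2$ costs at most $C^R\varrho^{-K^2}$. The total error is then below $\delta$. Each retained coefficient is an integral of $\Psi_n$ over the short variables, so it involves the same long monomials.

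*Counting.* List the factors of a long monomial in order of $p$. The monomial is determined by the concatenated word, the cuts between factors, and the number of factors for each $p$. There are at most $(n+1)^{R+1}(2q)^n$ choices. There are at most $(K^2+1)^{qR}$ retained Chebyshev products. Since $R\log K=o(\kappa)$, the products of these two families span a space of dimension at most $(2q)^{10\kappa}$. ∎

### 4.2 Directed and undirected networks

The *quotient* of an undirected network by a partition that refines the populations has
$$\bar\pi_A=\sum_{v\in A}\pi_v,\qquad \bar W_{AB}=\bar\pi_A^{-1}\sum_{v\in A,\,u\in B}\pi_vW_{vu}.$$
It is again an undirected network.

**Theorem 2.** *Fix any dynamics (1), with any $D\ge1$. For sufficiently small $\varepsilon$:*

1. *Every network is $\varepsilon$-equivalent to a network with at most $(2q)^{21\kappa^2}$ nodes.*
2. *Every undirected network is $\varepsilon$-equivalent to one of its quotients with at most $\exp((2q)^{11\kappa})$ nodes.*

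*Both constructions preserve the mass of each population.*

*Proof.* Choose $\hat z_v\in\mathcal E^{n_0}$ within $\delta$ of $z_v$.

(1) Let $b=n_0\dim\mathcal E+1$. By Carathéodory's theorem, a nonnegative combination of the vectors $(1,\hat z_u)$, $u\in V_c$, equals a nonnegative combination of at most $b$ of them. Apply this in each population to $\pi$ and to every row of $W$. The resulting $\tilde\pi$, and each row of the resulting $\tilde W$, has at most $Db$ nonzero entries and unchanged population totals.

Along the original trajectory, this replacement changes $\Theta_v$ and the outputs by at most $2\delta$. So the original trajectory solves the new equations up to an error $C\delta$. By Grönwall's inequality, the two networks are $C\delta$-equivalent.

Let $r=\lceil2\kappa\rceil$, so that $r!=\varepsilon^{-2+o(1)}$. Keep the nodes that can be reached from the support of $\tilde\pi$ in at most $r$ steps of $\tilde W$. Set the rows at distance exactly $r$ to zero. Let $e_j(t)$ be the largest resulting change of state at distance at most $j$. Then $e_r\le C$, and $e_j(t)\le C\int_0^te_{j+1}$ for $j<r$. Hence $e_0\le C(CT)^r/r!\le\delta$. At most $(Db)^{r+2}\le(2q)^{21\kappa^2}$ nodes remain, and the total error is $C\delta\le\varepsilon$.

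(2) Each pair $(z_v,\Theta_v)$ is within $\delta$ of a ball of radius $C$ in a normed space of dimension $b'=n_0(D+1)\dim\mathcal E$. That ball is covered by $(3C/\delta)^{b'}$ balls of radius $\delta$. We can therefore refine the populations into at most
$$D(3C/\delta)^{b'}\le\exp((2q)^{11\kappa})$$
cells, on each of which $(z_v,\Theta_v)$ varies by at most $4\delta$.

Let $\bar z_A$ be the $\pi$-average of $z_v$ over the cell $A$. It is within $4\delta$ of every $z_v$ with $v\in A$. The field $\bar\Theta_A$ formed from $\bar W$ and $\bar z$ is within $4\delta$ of the average of $\Theta_v$, and so within $8\delta$ of each $\Theta_v$. Thus $\bar z$ solves the quotient equations up to an error $C\delta$. It reproduces the original outputs exactly, so Grönwall's inequality finishes the proof. ∎

Taking $q=D+1$ gives the last two upper bounds in Theorem 1. The directed network has a small set of nodes that carry all the mass. The remaining nodes serve only to supply the right exposure.

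### 4.3 Uncorrelated networks

**Theorem 3.** *For (2), with any $D\ge1$ and sufficiently small $\varepsilon$, we have $n_{\rm unc}(\varepsilon)\le3D\kappa$.*

*Proof.* Put $\Theta=\sum_u\pi_u\theta_uI_u/\bar\theta$ and $A(s)=\lambda\int_s^ta_c\Theta\le\lambda T$. A node of degree $\theta$ in population $c$ satisfies
$$1-I(t)=(1-\iota)e^{-\gamma t-\theta A(0)}+\int_0^t\gamma e^{-\gamma(t-s)-\theta A(s)}\,ds.$$
For $r=\lceil2\kappa\rceil$, this is within $(\lambda T)^r/r!\le\delta$ of a polynomial in $\theta$ of degree less than $r$.

By Carathéodory's theorem, we can keep at most $r+1$ nodes in each population and reweight them so that $\sum_{v\in V_c}\pi_v\theta_v^j$ is unchanged for $0\le j\le r$. This preserves $\bar\theta$. Along the original trajectory, it changes $\Theta$ and the outputs by at most $2\delta$. Grönwall's inequality applies as before. ∎

### 4.4 Coupled dynamics and equilibria

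**Corollary 1.** *Let $G$ and $H$ be $\varepsilon$-equivalent for (3).*

1. *Let the strategies follow $\dot x=\mathcal R(x,Y)$, where $\mathcal R$ is Lipschitz and preserves the strategy simplices. From the same $x(0)$, the coupled trajectories $(x,Y)$ on $G$ and $H$ differ by at most $C\varepsilon$ on $[0,T]$.*
2. *Let the payoffs be given functions of $x$ and of the output path on $[0,T]$, and let them be $C_0$-Lipschitz in that path. Every Nash equilibrium on one network is a $2C_0\varepsilon$-Nash equilibrium on the other.*

*Proof.* Equivalence and Grönwall's inequality give
$$|Y^G(t;x)-Y^H(t;x')|\le\varepsilon+C\int_0^t|x-x'|.$$
Insert this in the strategy equation and apply Grönwall's inequality again to obtain (1). For (2), each payoff changes by at most $C_0\varepsilon$. ∎

The small network is chosen before the revision protocol and the payoffs. One network therefore serves for all of them.

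## 5 Limits of equivalent networks

In this section $G$ and $H$ have row sums at most $\Lambda$. Their total prevalences under (2) differ by at most $\varepsilon$ for every behavior.

### 5.1 What the prevalence reveals

Define two derivations on polynomials in the variables $(J_v)_{v\in V}$:
$$L_c=\sum_{v\in V_c}(WJ)_v\,\partial_v,\qquad Q_c=\sum_{v\in V_c}J_v(WJ)_v\,\partial_v.$$
We call them the *letters* of population $c$. For a word $w=(Z_1,\dots,Z_\ell)$ of letters, set
$$\langle w\rangle=\big(Z_\ell\cdots Z_1\,\pi^{\mathsf T}J\big)\big|_{J=\iota\mathbf 1}.$$

**Lemma 2.** *If $1\le\ell\le\kappa/100$, then $|\langle w\rangle_G-\langle w\rangle_H|\le\varepsilon^{1/2}$.*

*Proof.* The variables $J=e^{\gamma t}I$ satisfy
$$\dot J_v=\lambda a_{d(v)}(t)(1-e^{-\gamma t}J_v)(WJ)_v.$$
Let $T_0=\min\{T,1/(20\lambda\Lambda)\}$. Divide $[0,T_0]$ into $\ell$ equal slots, numbered backward in time. Choose one half $U_j$ of each slot, of length $\tau=T_0/(2\ell)$. On $U_j$, give activity $\alpha_j$ to the population $c_j$ of the letter $Z_j$. Set all other activities to zero, and write $\Psi(\alpha)=\pi^{\mathsf T}J(T_0)$.

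For complex $|\alpha_j|\le3$, we have $|\dot J|\le18\lambda\Lambda$ while $|J|\le2$. So $\Psi$ is holomorphic and bounded by $2$ on this polydisc. Its Taylor polynomial of total degree $M=\lceil K\rceil$ has error at most $3^{-M}\le\varepsilon$ on $[0,1]^\ell$. The Taylor polynomials for $G$ and $H$ thus differ by at most $C\varepsilon$ on that cube.

Markov's inequality says that $\max|p'|\le2M^2\max|p|$ on $[0,1]$ for polynomials of degree at most $M$. Using it in each variable, we find that the two values of $\partial_1\cdots\partial_\ell\Psi(0)$ differ by at most $C\varepsilon(2M^2)^\ell$.

The flow over slot $j$ is the identity when $\alpha_j=0$. Hence this mixed derivative equals $\langle w\rangle$ with each $Z_j$ replaced by
$$\lambda(\tau L_{c_j}-b_jQ_{c_j}),\qquad b_j=\int_{U_j}e^{-\gamma t}dt.$$
The two choices of $U_j$ give values of $b_j$ that differ by at least $\tau^2/C$. So $L_{c_j}$ and $Q_{c_j}$ are combinations of the two resulting operators, with coefficients at most $C\ell^2$. The total error is at most
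$$C\varepsilon(C\ell^2M^2)^\ell\le C\varepsilon K^{5\ell}\le\varepsilon^{1/2}.\qquad∎$$

A letter follows a link without checking where it ends. To control the endpoints, we reserve populations 3 and 4. Let $H'$ be obtained from $H$ by adding a massless node $\dagger$ of population 4 and redirecting all links in the rows of population 3 to $\dagger$. This keeps the row sums. Define $G'$ likewise, and put $\beta=\varepsilon^{1/4}$.

**Lemma 3.** *Let $w$ have length $1\le\ell\le\kappa/100$ and no letter of population 4. Suppose that in $G$:*

- *the population of the first letter has mass at most $\beta$;*
- *each row of population 3 puts weight at most $2\beta$ on the populations that occur in $w$.*

*Then $|\langle w\rangle_{G'}-\langle w\rangle_{H'}|\le\beta\varepsilon^{1/5}$.*

*Proof.* Expand by the product rule. The $j$th letter selects one of at most $j$ factors $J_v$, requires $v$ to be in its population, and attaches a new child to $v$. So $\langle w\rangle$ is a power of $\iota$ times a sum of at most $\ell!$ tree weights
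$$\sum_\varphi\pi_{\varphi(\text{root})}\prod_{x\to y}W_{\varphi(x)\varphi(y)}.$$
Each tree has $\ell$ edges. The maps $\varphi$ send its internal vertices to prescribed populations and are unrestricted on its leaves. The list of trees does not depend on the network.

Call a tree *bad* if some vertex of prescribed population 3 has an internal child. Redirection makes the weights of bad trees zero and leaves the other weights unchanged.

A bad tree contains a path of internal vertices from the root, with populations $c_1,\dots,c_p$ and $c_{p-1}=3$. Keep this path and one edge below its end, and sum out the other edges. This bounds the weight of the tree by $\Lambda^\ell\iota^{-1}\langle L_{c_1},\dots,L_{c_p}\rangle$. The last bracket is at most $2\beta^2$ in $G$, whose row sums will always be at most $1$ when we use the lemma. (For row sums up to $\Lambda$, it is at most $2\Lambda^\ell\beta^2$.) By Lemma 2, it is larger in $H$ by at most $\beta^2$.

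The required difference is therefore at most $\beta^2+C\,\ell!\,\Lambda^{2\ell}\beta^2$. Since $\ell!\,\Lambda^{2\ell}\le K^\ell\le\varepsilon^{-1/100}$, the claim follows. ∎

*Proof of the first lower bound in Theorem 1.* Let $n=\lfloor\kappa/201\rfloor$, and define an uncorrelated network $G$ as follows. Each population other than 4 has mass $\beta$, divided equally among nodes of degrees $j/(n+1)$, $1\le j\le n+1$. Population 4 is one node of degree $1$ with the remaining mass.

Lemma 3 applies to $p$ repetitions of $Q_3$, for $1\le p\le2n+1$. After redirection, this word has the value $\iota^{p+1}\sum_{v\in V_3}\pi_v\rho_v^p$, where $\rho=W\mathbf 1$. In $G$ we have $\rho=\theta$.

Suppose that population 3 of $H$ has at most $n$ nodes, and put
$$\Psi(x)=x\prod_{v\in V_3(H)}(x-\rho_v)^2.$$
Then $\sum_{V_3}\pi_v\Psi(\rho_v)$ vanishes in $H$. By Lemma 3, it is at most $C^n\beta\varepsilon^{1/5}$ in $G$. But one of the $n+1$ degrees in $G$ is at distance at least $1/(2n+2)$ from all these $\rho_v$. The sum in $G$ is thus at least $\beta(2n+2)^{-2n-2}\ge\beta\varepsilon^{1/50}$, a contradiction.

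By symmetry, each of the $D-1$ populations other than 4 needs more than $n$ nodes. ∎

### 5.2 A network that encodes a random walk

Let $k=\lfloor\kappa/1100\rfloor$ and $m=(D-4)^k$. Index the coordinates of the cube $\{\pm1\}^m$ by strings $j\in\{5,\dots,D\}^k$. Let $\omega(j,+)$ be $j$ followed by 5, and let $\omega(j,-)$ be $j$ followed by 6. The network $G$ has the following nodes.

- There is a *core* node of mass $\beta2^{-m}$ for each $x\in\{\pm1\}^m$. Its population is 1 or 2, according to the parity of $x$.
- For each $j$ and each sign $s$, there is a path of $k+1$ nodes whose populations spell $\omega(j,s)$. Each has mass $\beta/(2m)$.
- There is one *gate* of population 3, with mass $1/2$.
- There is one node of population 4, with the remaining mass, which exceeds $1/4$.

A core node $x$ puts weight $1/(3m)$ on each cube neighbor, weight $1/(3m)$ on the first node of each path $(j,x_j)$, and weight $1/3$ on the gate. Each path node puts weight $1/3$ on its successor, and the successor of a last node is the gate. The gate puts weight $1/3-4\beta/3$ on the node of population 4.

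Reciprocity determines all reverse weights. Each path node then puts total weight $1/3$ backward, and the gate puts total weight $4\beta/3$ backward. So $G$ is undirected, its row sums are at most $1$, and the row sum of the gate is $1/3$.

We now define some quantities on the core $V_1\cup V_2$ of *any* network. Let $E_c$ be the diagonal projection onto $V_c$. For a string $\omega$ of length $l\ge0$ over $\{5,\dots,D\}$, put
$$f_\omega=WE_{\omega_1}\cdots WE_{\omega_l}\,WE_3W\mathbf 1.$$
Set
$$\psi=9f_\emptyset,\qquad \phi_j=3^{k+3}m\,(f_{\omega(j,+)}-f_{\omega(j,-)}),\qquad \nu_v=\pi_v\psi(v)/\beta.$$
Let $P_{vu}=3W_{vu}\psi(u)$ when $v$ and $u$ lie in different core populations, and $P_{vu}=0$ otherwise. Finally, with $\phi_S=\prod_{j\in S}\phi_j$ and $B=\sum_j(\phi_j^2-1)^2$, define
$$g=B+PB+\sum_{|S|\le2}\Big(P\phi_S-\big(1-\tfrac{2|S|}m\big)\phi_S\Big)^2\ge0.\tag{4}$$
The sum includes $S=\emptyset$.

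In $G$, a walk from the core that reaches the gate after exactly $k+1$ visits to path nodes must run straight along one path. Hence $\psi=1$ and $\phi_j(x)=x_j$. The measure $\nu$ is the uniform distribution, and $P$ is the transition matrix $\Gamma$ of the simple random walk on the cube. It follows that $g=0$ in $G$.

**Lemma 4.** *For this $G$ and every $0\le t\le2k$, the network $H$ satisfies*
$$|\nu P^t\mathbf 1-1|\le\varepsilon^{1/6},\qquad \nu P^tg\le\varepsilon^{1/6}.$$

*Proof.* The quantities above are unchanged by redirection, so we work in $H'$. We use no letter of population 4, and may therefore set $J_\dagger=\iota$.

For $c\in\{1,2\}$, let $\bar c$ be the other core population. Define the *probe*
$$A_{c,\omega}=(Q_c,L_{\omega_1},\dots,L_{\omega_l},L_3).$$
Let $A'_{c,\omega}$ be the same word with $L_c$ as its first letter. For $u\in V_c$, these words send $J_u$ to $\iota f_\omega(u)J_u$ and to $\iota f_\omega(u)$, respectively. For $u\notin V_c$ they send $J_u$ to zero. They treat any factor $J_v$ with $v\in V_{\bar c}$ as a constant.

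Applying $A_{c,\emptyset}$ to $\pi^{\mathsf T}J$ gives the linear form $\sum_{v\in V_c}\alpha_vJ_v$ with $\alpha=\iota\beta\nu/9$. On linear forms supported in $V_c$, we have three operations.

- (a) The probe $A_{c,\omega}$ multiplies $\alpha$ pointwise by $\iota f_\omega$.
- (b) The word $(L_c,A_{\bar c,\emptyset})$ replaces $\alpha$ by $(\iota/27)\,\alpha P$.
- (c) For $p\ge0$, the word $(Q_c,A_{\bar c,\omega^1},\dots,A_{\bar c,\omega^p},A'_{\bar c,\emptyset})$ multiplies $\alpha$ pointwise by $(\iota^{p+1}/27)\,P(f_{\omega^1}\cdots f_{\omega^p})$.

Expand (4) in the functions $f_\omega$. Each term of $\nu P^tg$ uses (b) $t$ times, uses (c) at most twice, and contains at most four probes of length $k+3$. So it is obtained from a word of length at most
$$2+3t+6+4(k+3)\le10k+20\le\kappa/100.$$
Thus $\nu P^tg$ and $\nu P^t\mathbf 1$ are linear combinations of brackets to which Lemma 3 applies. The coefficients are the same in every network, and their absolute values sum to at most $C^k/\beta$. Each quantity therefore differs between $G$ and $H$ by at most $C^k\varepsilon^{1/5}\le\varepsilon^{1/6}$. ∎

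### 5.3 The cost of imitating the walk

Label each core node $v$ of $H$ by $\sigma(v)=(\operatorname{sign}\phi_j(v))_j\in\{\pm1\}^m$, where $\operatorname{sign}0=1$. Write $\sigma_*$ for the image of a measure under $\sigma$, and put
$$e(v)=\big\|\sigma_*P(v,\cdot)-\Gamma(\sigma(v),\cdot)\big\|_1.$$

**Lemma 5.** *Every core node satisfies $e(v)\le Cm^2\sqrt{g(v)}$.*

*Proof.* Let $\eta=\sqrt{g(v)}$. The term $S=\emptyset$ in (4) gives $P\mathbf 1(v)\le1+\eta$. So $e(v)\le2+\eta$, and we may assume that $\eta<1$.

Since $|\phi_j-\sigma_j|\le|\phi_j^2-1|$, we have $|\phi_S-\sigma_S|\le2\sqrt B+B$ for $|S|\le2$. This is at most $3\eta$ at $v$. By the Cauchy–Schwarz inequality, its integral against $P(v,\cdot)$ is at most $4\eta$. Therefore
$$\big|P\sigma_S(v)-(1-2|S|/m)\sigma_S(v)\big|\le8\eta.$$
In other words, the measures $p=\sigma_*P(v,\cdot)$ and $\Gamma(\sigma(v),\cdot)$ agree within $8\eta$ on every monomial of degree at most two.

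Let $\chi_j(y)=(1-\sigma_j(v)y_j)/2$. Then $\chi=\sum_j\chi_j$ is the Hamming distance from $\sigma(v)$. Under $\Gamma(\sigma(v),\cdot)$, we have $\chi=1$ and each $\chi_j$ has mean $1/m$. Hence
$$|p(\chi_j)-1/m|\le8\eta,\qquad p\big((\chi-1)^2\big)\le8(m+1)^2\eta.$$
The mass of $p$ at the $j$th neighbor of $\sigma(v)$ is $p(\chi_j)-p(\chi_j1_{\chi\ne1})$. Also, $1+\chi\le3(\chi-1)^2$ whenever $\chi\ne1$. Thus
$$e(v)\le8m\eta+p\big((1+\chi)1_{\chi\ne1}\big)\le8m\eta+24(m+1)^2\eta.\qquad∎$$

*Proof of the last two lower bounds in Theorem 1.* Put $\mu_t=\sigma_*(\nu P^t)$. All these measures are supported on the set $\Sigma$ of labels used by $H$, and $|\Sigma|\le|V(H)|$. Recall that $m=\varepsilon^{-o(1)}$. Lemmas 4 and 5 and the Cauchy–Schwarz inequality give
$$\|\mu_{t+1}-\mu_t\Gamma\|_1\le\nu P^te\le\varepsilon^{1/13},\qquad 0\le t\le2k.\tag{5}$$

For even $r$, symmetry and the Cauchy–Schwarz inequality give $\Gamma^r(x,y)\le\Gamma^r(x,x)$. The steps of a closed walk can be paired so that paired steps flip the same coordinate. Therefore
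$$\Gamma^r(x,y)\le(r-1)!!\,m^{-r/2}\le(r/m)^{r/2}.$$
Since $\mu_0$ has mass at most $2$, we conclude that
$$\mu_0\Gamma^r(\Sigma)\ge\tfrac12\quad\Longrightarrow\quad|V(H)|\ge\tfrac14(m/r)^{r/2}.\tag{6}$$

*Arbitrary $H$.* Take $r=2k$. By (5), $\|\mu_r-\mu_0\Gamma^r\|_1=o(1)$. By Lemma 4, $\mu_r(\Sigma)=1-o(1)$. So (6) gives
$$|V(H)|\ge\tfrac14\big(m/(2k)\big)^k\ge(D-4)^{k^2/2}.$$

*Undirected $H$.* Now $\nu_vP_{vu}=\nu_uP_{uv}$, so $(\nu P)_u=\nu_u(P\mathbf 1)_u$. Hence
$$\|\mu_1-\mu_0\|_1\le\nu|P\mathbf 1-1|\le\nu e\le\varepsilon^{1/13}.$$
Combining this with (5) gives $\|\mu_0\Gamma-\mu_0\|_1\le2\varepsilon^{1/13}$. Since $\Gamma$ is a contraction in $\ell^1$, it follows that
$$\|\mu_0\Gamma^r-\mu_0\|_1\le2r\varepsilon^{1/13}\quad\text{for every }r.$$
Take $r=2\lfloor m/8\rfloor$. The right-hand side is still $o(1)$, so (6) gives $|V(H)|\ge4^{\lfloor m/8\rfloor-1}$.

Finally, $D-4\ge D^{1/3}$ for $D\ge6$. This completes the proof of Theorem 1. ∎

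The proof explains the cost of reciprocity. A directed network has to imitate the cube walk only for the $O(\kappa)$ steps that the epidemic can resolve. In an undirected network, the starting distribution is nearly stationary. The imitation then continues for far longer, and it must reach exponentially many labels.

## 6 The exact stochastic epidemic

Let $D=11$, and consider finite simple graphs of maximum degree at most four whose vertices are assigned to populations. Initially, vertices are infected independently with probability $\iota$. An infected vertex recovers at rate $\gamma$. A susceptible vertex $v$ is infected at rate $\lambda a_{d(v)}(t)$ per infected neighbor.

Let $\xi_v$ be the indicator that $v$ is infected. The outputs are the expectations of $h_c=|V|^{-1}\sum_{v\in V_c}\xi_v$. Let $n_{\rm ex}(\varepsilon)$ be the least $n$ such that every such graph is $\varepsilon$-equivalent to one with at most $n$ vertices.

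We use the following result [15, Theorem 3]. There is no computable function $N(\delta,r)$ such that every graph of maximum degree at most three is matched, within $\delta$ in the frequency of each rooted $r$-ball, by such a graph on at most $N(\delta,r)$ vertices.

**Theorem 4.** *Fix $\lambda,\gamma,T>0$ and $\iota\in(0,1]$. Then $n_{\rm ex}(\varepsilon)$ is finite for every $\varepsilon>0$, but $n_{\rm ex}(1/j)$ is not bounded by any computable function of $j$.*

*Proof. Finiteness.* Construct the process from Poisson transmission attempts of rate $\lambda$, thinned according to the behavior. The probability that a chain of $r$ successive attempts reaches a given vertex by time $T$ is at most $(4\lambda T)^r/r!$. So, for large $r$, the frequencies of labeled $r$-balls determine the outputs up to a uniformly small error. These frequency vectors form a bounded set in finite dimension, so finitely many graphs approximate them all. This is Alon's compactness argument (see [15]).

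*Readable statistics.* Call a graph statistic *readable* if, from its description and a tolerance, we can compute an $\varepsilon$ such that it differs by at most that tolerance between $\varepsilon$-equivalent graphs.

Write $\xi_A=\prod_{v\in A}\xi_v$. The generator of the process is $-\gamma\mathsf N+\lambda\sum_ca_cX_c$, where
$$\mathsf N\xi_A=|A|\xi_A,\qquad X_c\xi_A=\sum_{v\in A\cap V_c}\ \sum_{u\sim v}\big(\xi_{(A\setminus\{v\})\cup\{u\}}-\xi_{A\cup\{u\}}\big).$$
A generator sends a monomial of degree $j$ to monomials of degree at most $j+1$, with total absolute coefficient at most $Cj$. So a product of $p$ generators applied to $h_c$ is bounded by $C^pp!$.

Run constant behaviors for consecutive durations $t_1,\dots,t_\ell$. By the last bound, the output is holomorphic and bounded by $2$ on $\sum|t_j|\le1/(2C)$. Taylor truncation and Markov's inequality, as in Lemma 2, show that its mixed derivative at zero is readable. The fixed parameters enter these estimates only through rational bounds.

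It follows that the initial expectation of any word in $\mathsf N$ and the $X_c$, applied to an $h_c$, is readable. Such words may also contain the projections $\Pi_j$ onto monomials of degree $j$, because on bounded degrees these are polynomials in $\mathsf N$.

*Counting closed walks.* Write $*$ for population 11, and call the other populations colors. Consider color strings $w=c_1\cdots c_p$ in which consecutive letters differ. For $o\in V_*$, let $n_w(o)$ count the walks with colors $w$ whose first and last vertices are adjacent to $o$. Then
$$\Pi_1X_{c_p}\,\Pi_2X_{c_{p-1}}\cdots\Pi_2X_{c_1}\,(-\Pi_2X_*)\,\xi_o=n_w(o)\,\xi_o.$$
Indeed, the first operator creates $\sum_{v\sim o}\xi_o\xi_v$. Each $\Pi_2X_c$ checks the color of $v$ and moves it to a neighbor other than $o$. It may also leave a term with $v$ in place, but the next color removes that term. The last operator checks the final color and adjacency to $o$.

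By composing these operators, we see that $|V|^{-1}\sum_{o\in V_*}\Psi((n_w(o))_w)$ is readable for every polynomial $\Psi$. The $n_w$ are bounded integers. So the frequency of each pattern of finitely many of them is readable.

*Recovering a graph.* Let $F$ have maximum degree at most three. Color it with ten colors so that distinct vertices within distance two have different colors. Attach a leaf of population $*$ to each vertex, and call the result $G$. Let $H$ be $\varepsilon$-equivalent to $G$. Form $F'$ by deleting from $H$ the set $V_*$ and all edges within a color.

Fix $r\ge1$. Call $o\in V_*(H)$ *good* if its numbers $n_w(o)$, for $|w|\le2r+3$, equal those of some added leaf of $G$. For $|w|\le r+2$, let $e_w$ be the vector that counts, by endpoint, the walks with colors $w$ that start next to $o$. Inner products of these vectors are either zero or among the numbers $n_w(o)$.

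In $G$, each $e_w$ is zero or a coordinate vector. The entries are nonnegative integers, so the same holds at a good $o$, with the same coincidences between endpoints. Hence a good $o$ has a unique colored neighbor $\alpha(o)$. The $r$-ball of $\alpha(o)$ in $F'$ is isomorphic to the corresponding ball of $F$, and all its vertices have degree at most three in $F'$.

For good $o$, the initial expectation of $\sum_{c\ne*}\Pi_3X_c\Pi_2X_*\xi_o$ is $\iota^3(\deg_H\alpha(o)-1)$. Both goodness and $\deg_{F'}\alpha(o)$ are functions of the pattern of $o$. Therefore
$$|V|^{-1}\sum_{o\text{ good}}\big(\deg_H\alpha(o)-1-\deg_{F'}\alpha(o)\big)$$
is readable. Its summands are nonnegative integers, and it vanishes in $G$.

So almost every $o\in V_*(H)$ is good and is the only $*$-neighbor of $\alpha(o)$. The fraction $|V_*|/|V|$ is readable and equals $1/2$ in $G$. Thus $\alpha$ matches almost all of $V_*(H)$ with almost all vertices of $F'$. Delete the edges at vertices of degree four in $F'$, which changes none of the balls just described.

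For each $r$ there are only finitely many sets of patterns. We can therefore compute, from $(\delta,r)$, an $\varepsilon$ for which the resulting graph matches $F$ within $\delta$ in every $r$-ball frequency. A computable bound on $n_{\rm ex}$ would give a computable $N(\delta,r)$, contradicting [15]. ∎

## 7 Conclusion

On a finite horizon, every contact network with bounded rates has an equivalent small network for the mean-field SIS epidemic, valid under all herd behaviors at once. For $D\ge6$, we have determined its worst-case size up to absolute constants, which appear in the exponents for general networks. The size grows sharply when correlations are allowed, and again when reciprocity is required. For the exact process on graphs of degree at most four with eleven populations, it has no computable bound.

These results concern high accuracy on a fixed horizon. They do not address steady states or typical empirical networks. The growth of the size with $T$ at fixed accuracy remains open, as do the last two lower bounds of Theorem 1 for fewer than six populations.
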